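# A Short Proof of the Minimax Prediction Bound for Nonparametric Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juditsky and Delyon showed that mirror descent predicts a functional autoregression of the Barron class with mean squared error $O(\sqrt{\ln N/N})$. We give a short proof for the same estimate and the same gains. The dependence between observations is handled by the triangle inequality and a single use of Doeblin's contraction. The resulting constant is smaller, and its exponential factor disappears when the gains are enlarged.

The original bound contains a factor $\sqrt\nu$, where $\nu$ is a parameter of the class, whereas the original proof yields $\sqrt{1+\nu}$. For the original estimate we also obtain $\sqrt{1+\nu}$. A change of regressors gives $\sqrt\nu$ for every $\nu>0$.

## 1 Introduction

Suppose that we observe the process

$$y_{t+1}=f(Y_t)+e_{t+1},\qquad Y_t=(y_t,\dots,y_{t-d+1})^T, \tag{1}$$

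up to time $N$ and wish to predict $y_{N+1}$. The function $f:\mathbf R^d\to\mathbf R$ is bounded and unknown. The $e_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and the initial state $Y_0$ is arbitrary and independent of them. The mean squared error of a predictor $\widehat f_N(Y_N)$ exceeds $\sigma^2$ by

$$R_N=E\big(\widehat f_N(Y_N)-f(Y_N)\big)^2. \tag{2}$$

Note that the estimate $\widehat f_N$ and its argument $Y_N$ come from the same trajectory.

### 1.1 Barron's class

Barron [2] showed that Fourier transforms of finite measures can be approximated at a rate that does not depend on the dimension. For independent data, Juditsky and Nemirovski [7] estimated such functions by running the mirror descent of Nemirovski and Yudin [8] on a fine grid of frequencies. Juditsky and Delyon [6] carried this over to the model (1).

The proof in [6] splits the products of regressors into their stationary mean, a martingale increment and a telescoping term. A second mixing argument separates $\widehat f_N$ from $Y_N$, and Barron's theorem controls the bias.

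Another approach to dependent data, due to Duchi, Agarwal, Johansson and Jordan [3] and to Agarwal and Duchi [1], compares each iterate with the one computed $s$ steps earlier. With gain $\gamma$, their comparison has a cost linear in $s\gamma$, which would lose a logarithm here. Fort, Juditsky and Liang [5, Proposition 3.2] recently obtained a cost quadratic in $s\gamma$, and they apply their theory to functional autoregression. So it is known that mixing can be removed from the leading term (see also [9] for least squares). Their proposition bounds the stationary risk of a proximal method with constant gain, under a list of conditions on the gradient oracle. The recursion of [6] and the criterion (2) are different.

We borrow the delay from [1, 3] and apply it directly to the $L_2$ norm of the error. If $h_t$ is the error function of the $t$-th iterate, the whole treatment of dependence is the chain

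$$\|h_t(Y_N)\|_{L_2}\approx\|h_{t-s}(Y_N)\|_{L_2}\approx\|h_{t-s}(Y_t)\|_{L_2}\approx\|h_t(Y_t)\|_{L_2}.$$

The left end controls (2). The right end is the on-line error, which the standard argument of [8] bounds on average by $O((\ln N/N)^{1/4})$. Each link costs only $N^{-1/2}$ up to logarithms, so crude estimates suffice. The upper bound therefore needs no invariant distribution, limiting covariance matrix or martingale decomposition. Barron's theorem is not needed either, since it is enough to round the frequencies.

Section 2 states a bound for general regressors, and Section 3 applies it to the Barron class. Section 3 also contains the lower bound of [6], so that the minimax statement is complete. All proofs are in Section 4.

## 2 Stochastic approximation algorithm

Fix a Borel map $\phi:\mathbf R^d\to\mathbf R^M$, a number $q\ge2$ and positive gains $\gamma_t=\gamma_1/\sqrt t$. Put $W(z)=\|z\|_q^2/2$. Starting from a nonrandom $z_0$ with $\|z_0\|_q\le1$, the recursion of [6] is

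$$\begin{aligned}
\lambda_t&=\nabla W(z_t),\\
w_{t+1}&=z_t+\gamma_{t+1}\big(y_{t+1}-\lambda_t^T\phi(Y_t)\big)\phi(Y_t),\\
z_{t+1}&=w_{t+1}/\max(1,\|w_{t+1}\|_q).
\end{aligned} \tag{3}$$

With $m=\lfloor N/2\rfloor$ and $I=\{N-m,\dots,N-1\}$, the estimate is

$$\widehat f_N(x)=\frac1m\sum_{t\in I}\lambda_t^T\phi(x). \tag{4}$$

**Assumption 1.** For some $L\le K$ and all $x$, we have $|f(x)|\le L$ and $\|\phi(x)\|_q\le K$.

**Assumption 2.** There is a nonrandom $\lambda^*$ with $\|\lambda^*\|_1\le1$ such that $b_t=f(Y_t)-\phi(Y_t)^T\lambda^*$ satisfies $Eb_t^2\le b^2$ for $t\in I$.

Set

$$G=K(2K+\sigma),\qquad \alpha=(2\pi)^{-d/2}\exp\Big(-\frac{d(L+\sigma/2)^2}{2\sigma^2}\Big),\qquad s=d\lceil\alpha^{-1}\ln N\rceil .$$

**Theorem 1.** *Under Assumptions 1 and 2, if $N\ge\max(2,4s)$, then*

$$\sqrt{R_N}\le\Big(\frac4{m\gamma_N}+2q\gamma_NG^2+b^2\Big)^{1/2}+8sq\gamma_NKG+\frac{2K}{\sqrt N}. \tag{5}$$

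## 3 Main result

**Definition 1.** For $L,\nu>0$, the class $\mathcal F_N^d(L,\nu)$ consists of the real functions $f(x)=\int\exp(i\omega^Tx)F(d\omega)$, where $F$ is a complex Borel measure such that

$$|F|(\mathbf R^d)\le L,\qquad |F|\{|\omega|>r\}\le N^\nu/r\quad\text{for all }r>0.$$

Recall that a Euclidean ball of radius $r$ has an $\epsilon$-net with at most $(1+2r/\epsilon)^d$ points. All nets below are required to obey this bound. The first algorithm is that of [6].

**Algorithm 3.1.** Put

$$\eta=(L+\sigma)\sqrt{\frac{d\ln[N^\nu L(L+\sigma)\sqrt d]}N},\qquad \rho=\frac{N^\nu}\eta,\qquad \epsilon=\frac\eta{2L\sqrt d(L+\sigma)}. \tag{6}$$

Take an $\epsilon$-net $\Omega$ of the ball $|\omega|\le\rho$. Let $\phi$ list the $M=2|\Omega|$ functions $\sqrt2L\cos(\omega^Tx)$ and $\sqrt2L\sin(\omega^Tx)$, $\omega\in\Omega$. Run (3)–(4) with $q=2\ln M$.

The following variant matters only for small $\nu$.

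**Algorithm 3.2.** In addition to $\Omega$, take an $N^{-\nu}$-net $\Omega'$ of the ball $|\omega|\le N^{2\nu}$. Write $\omega'$ for a point of $\Omega'$ nearest to $\omega$, and form the three families

$$\begin{array}{ll}
L\exp(i\zeta^Tx), & \zeta\in\Omega';\\
L[\exp(i\omega^Tx)-\exp(i\omega'^Tx)],\quad & \omega\in\Omega,\ |\omega|\le N^{2\nu};\\
2N^{-\nu}\exp(i\omega^Tx), & \omega\in\Omega,\ |\omega|>N^{2\nu}.
\end{array}$$

Let $\phi$ list their real and imaginary parts, multiplied by $3\sqrt2\,\mathbf 1\{|x|\le\ln N\}$. Run (3)–(4) with $q=4d\nu\ln N$.

**Theorem 2.** *Let $f\in\mathcal F_N^d(L,\nu)$, let $A\ge1$, and use the gains*

$$\gamma_t=\Big(AL(\mathrm eL+\sigma)\sqrt{\mathrm e\,tq/2}\Big)^{-1}. \tag{7}$$

*There is an absolute constant $\kappa$ such that, for $N\ge N_0(L,\sigma,d,\nu)$,*

$$R_N\le\kappa AL(L+\sigma)\sqrt{\frac{d(1+\nu)\ln N}N}\qquad\text{for Algorithm 3.1}, \tag{8}$$

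$$R_N\le\kappa AL(L+\sigma)\sqrt{\frac{d\nu\ln N}N}\qquad\text{for Algorithm 3.2}. \tag{9}$$

**Comments:**

1. Let $B=(2\pi)^{1/4}\exp\big((L+\sigma/2)^2/(4\sigma^2)\big)$. Theorem 2 of [6] concerns Algorithm 3.1 with $A=B$, and asserts that
$$R_N\le\kappa B^dL(L+\sigma)\,d\sqrt\nu\,\sqrt{\ln N/N}. \tag{10}$$
For $\nu\ge1/d$ we have $d(1+\nu)\le2d^2\nu$. Hence (8) implies (10), even with $B$ in place of $B^d$.

2. The last step of the proof in [6] bounds $\ln M$ by an absolute multiple of $d\nu\ln N$. However, $|\Omega|\ge(\rho/\epsilon)^d$ by comparison of volumes, so $\ln M\sim d(1+\nu)\ln N$. That proof therefore gives $1+\nu$, as (8) does. We do not prove (10) for the unmodified Algorithm 3.1 when $d\nu$ is arbitrarily small. By (9), Algorithm 3.2 satisfies (10) for every $\nu>0$.

3. The choice $A=1$ removes the exponential factor, and mixing then affects only $N_0$. Both algorithms take $O(NM)$ operations, with $M$ polynomial in $N$.

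### 3.1 Lower bound

The order $\sqrt{\ln N/N}$ cannot be improved [6, Theorem 3].

**Theorem 3.** *Let $d=1$ and let $y_0$ have the invariant distribution. There is an absolute constant $\kappa>0$ such that, for $N\ge N_0(L,\sigma)$ and every estimate,*

$$\sup_{f\in\mathcal F_N^1(L,1)}R_N\ge\kappa L\sigma\sqrt{\ln N/N}.$$

Our proof uses sparse cosine sums, as in [6]. As in [4], a count of neighbours replaces the construction of a packing.

## 4 Proofs

We write $\|X\|_{L_2}=(EX^2)^{1/2}$. The letter $C$ denotes absolute constants, while the constants in $O(\cdot)$ may depend on $L,\sigma,d,\nu$.

### 4.1 Proof of Theorem 1

We use two standard properties of $W$:

$$|u^T\nabla W(z)|\le\|z\|_q\|u\|_q,\qquad |u^T(\nabla W(z)-\nabla W(z'))|\le q\|z-z'\|_q\|u\|_q. \tag{11}$$

The first is Hölder's inequality, since $\nabla_jW(z)=\operatorname{sign}(z_j)|z_j|^{q-1}\|z\|_q^{2-q}$ and $\nabla W(0)=0$. For $z\ne0$, convexity, a further differentiation and Hölder's inequality give

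$$0\le u^T\nabla^2W(z)u\le(q-1)\|z\|_q^{2-q}\sum_j|z_j|^{q-2}u_j^2\le q\|u\|_q^2.$$

By Cauchy–Schwarz, $|u^T\nabla^2W(z)v|\le q\|u\|_q\|v\|_q$. As $\nabla W$ is continuous at $0$, integration along a segment gives the second property.

Put

$$h_t=f-\lambda_t^T\phi,\qquad r_t=h_t(Y_t),\qquad \xi_t=(r_t+e_{t+1})\phi(Y_t),$$

so that $w_{t+1}=z_t+\gamma_{t+1}\xi_t$. By (11) we have $|h_t|\le2K$, and hence $E\|\xi_t\|_q^2\le G^2$. Note also that $\gamma_t\le2\gamma_N$ for $t\ge N/4$.

**Step 1.** We bound the on-line errors $r_t$. Let $V(z)=W(z)-z^T\lambda^*+\frac12$. Since $|z^T\lambda^*|\le\|z\|_q$, we have $0\le V\le2$ on the unit ball. For the same reason, $c\mapsto V(cz)$ is nondecreasing on $[1,\infty)$ when $\|z\|_q=1$. Together with (11), this gives

$$V(z_{t+1})\le V(w_{t+1})\le V(z_t)+\gamma_{t+1}(\lambda_t-\lambda^*)^T\xi_t+\frac q2\gamma_{t+1}^2\|\xi_t\|_q^2.$$

The noise $e_{t+1}$ is centered and independent of the past, so for $t\in I$

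$$E(\lambda_t-\lambda^*)^T\xi_t=E(b_t-r_t)r_t\le\tfrac12(b^2-Er_t^2).$$

Writing $v_t=EV(z_t)$, we obtain

$$Er_t^2\le2(v_t-v_{t+1})/\gamma_{t+1}+2q\gamma_NG^2+b^2.$$

Since $0\le v_t\le2$ and $1/\gamma_t$ increases, summation by parts gives $\sum_{t\in I}(v_t-v_{t+1})/\gamma_{t+1}\le2/\gamma_N$. Thus

$$\frac1m\sum_{t\in I}Er_t^2\le\frac4{m\gamma_N}+2q\gamma_NG^2+b^2. \tag{12}$$

**Step 2.** Fix $t\in I$. We show that the delayed error $h_{t-s}$ has almost the same norm at $Y_N$ as at $Y_t$.

Let $\Pi$ be the transition operator of the Markov chain $(Y_j)$. The density of $\Pi^d(x,\cdot)$ is a product of $d$ Gaussian densities with means in $[-L,L]$, so it is at least $\alpha\sigma^{-d}$ on the cube $[-\sigma/2,\sigma/2]^d$. The laws $\Pi^d(x,\cdot)$ therefore share a component of mass $\alpha$. This gives Doeblin's contraction

$$\operatorname{osc}(\Pi^dg)\le(1-\alpha)\operatorname{osc}(g),\qquad\text{where }\operatorname{osc}=\sup-\inf .$$

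By the choice of $s$, it follows that $\operatorname{osc}(\Pi^sg)\le\operatorname{osc}(g)/N$.

Given $Y_0,\dots,Y_{t-s}$, the function $g=h_{t-s}^2$ is fixed and takes values in $[0,4K^2]$. The conditional means of $g(Y_t)$ and $g(Y_N)$ are $\Pi^sg(Y_{t-s})$ and $\Pi^{N-t}\Pi^sg(Y_{t-s})$. Both lie between $\inf\Pi^sg$ and $\sup\Pi^sg$, so they differ by at most $4K^2/N$. Hence

$$\|h_{t-s}(Y_N)\|_{L_2}\le\|h_{t-s}(Y_t)\|_{L_2}+2K/\sqrt N. \tag{13}$$

**Step 3.** We remove the delay. The normalization in (3) moves $w_{j+1}$ by $(\|w_{j+1}\|_q-1)_+\le\gamma_{j+1}\|\xi_j\|_q$. Thus $\|z_{j+1}-z_j\|_q\le2\gamma_{j+1}\|\xi_j\|_q$. Since $t-s\ge N/4$, (11) yields

$$\sup_x|h_t(x)-h_{t-s}(x)|\le qK\|z_t-z_{t-s}\|_q\le4q\gamma_NK\sum_{j=t-s}^{t-1}\|\xi_j\|_q .$$

The right-hand side has $L_2$ norm at most $4sq\gamma_NKG$. Applying the triangle inequality on each side of (13), we get

$$\|h_t(Y_N)\|_{L_2}\le\|r_t\|_{L_2}+8sq\gamma_NKG+2K/\sqrt N.$$

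Average over $t\in I$. By (4), the average of the left-hand sides is at least $\sqrt{R_N}$. The average of $\|r_t\|_{L_2}$ is at most the square root of the bound (12). This proves (5). ∎

### 4.2 Proof of Theorem 2

Throughout, $N$ is large. By (6), $\eta$ and $\epsilon$ are of order $\sqrt{\ln N/N}$, and $\rho/\epsilon$ is of order $N^{1+\nu}/\ln N$. Hence $2|\Omega|\le N^{d(1+\nu)}$. In both algorithms $q$ is of order $\ln N$, and $N\ge4s$.

**Step 1.** We verify the assumptions for Algorithm 3.1. Partition the ball $|\omega|\le\rho$ into Borel cells $S_\omega$, $\omega\in\Omega$, with every point of $S_\omega$ within $\epsilon$ of $\omega$. Put

$$c_\omega=F(S_\omega),\qquad \tilde f(x)=\operatorname{Re}\sum_{\omega\in\Omega}c_\omega\exp(i\omega^Tx).$$

Then $\sum|c_\omega|\le L$. The mass of $|F|$ outside the ball is at most $\eta$, so

$$|f(x)-\tilde f(x)|\le\eta+L\epsilon|x|.$$

For $t\ge d$ we have $E|Y_t|^2\le d(L+\sigma)^2$, and therefore

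$$\|f(Y_t)-\tilde f(Y_t)\|_{L_2}\le2\eta. \tag{14}$$

Now $\tilde f=\phi^T\lambda^*$, where $\lambda^*$ lists the pairs $(\operatorname{Re}c_\omega,-\operatorname{Im}c_\omega)/(\sqrt2L)$. Thus Assumption 2 holds with $b=2\eta$. Since $M^{1/q}=\sqrt{\mathrm e}$, Assumption 1 holds with $K=\sqrt{2\mathrm e}\,L$.

**Step 2.** We apply Theorem 1, using only that $K\le CL$ and $b^2=O(\ln N/N)$. We have $G\le CL(L+\sigma)$, so (7) and $A\ge1$ give

$$\frac4{m\gamma_N}+2q\gamma_NG^2\le CAL(L+\sigma)\sqrt{q/N}.$$

As $s=O(\ln N)$, the squares of the last two terms in (5) are $O(\ln^3N/N)$, uniformly in $A\ge1$. These squares and $b^2$ are negligible compared with $\sqrt{q/N}$. Hence

$$R_N\le CAL(L+\sigma)\sqrt{q/N}. \tag{15}$$

Since $q\le2d(1+\nu)\ln N$, this proves (8).

**Step 3.** For (9), it suffices to verify for Algorithm 3.2 the two bounds on $K$ and $b$ used in Step 2.

The cells $S_\omega$ with $|\omega|>N^{2\nu}$ lie outside the ball of radius $N^{2\nu}/2$, so their $|c_\omega|$ sum to at most $2N^{-\nu}$. In each remaining term of $\tilde f$, add and subtract $\exp(i\omega'^Tx)$. This writes $\tilde f$ as the real part of a combination of the three families, with coefficients of total modulus at most $1$ in each family. Thus

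$$\tilde f(x)\,\mathbf 1\{|x|\le\ln N\}=\phi(x)^T\lambda^*\quad\text{with }\|\lambda^*\|_1\le1.$$

For $t\ge d$, the Gaussian tail bound gives $P(|Y_t|>\ln N)=O(1/N)$. Together with (14), this gives Assumption 2 with $b^2=O(\ln N/N)$.

The first family supplies $2|\Omega'|\le N^{4d\nu}=\mathrm e^q$ coordinates of $\phi$, whose $\ell_q$ norm is therefore at most $3\sqrt2\,\mathrm eL<11.6L$. Each of the other $2|\Omega|$ coordinates is $O(N^{-\nu}\ln N)$, and $(2|\Omega|)^{1/q}\le\mathrm e^{(1+\nu)/(4\nu)}$. Their $\ell_q$ norm thus tends to $0$ uniformly in $x$. So Assumption 1 holds with $K=12L$, and (15) with $q=4d\nu\ln N$ gives (9). ∎

### 4.3 Proof of Theorem 3

**Step 1.** Let $N$ be large, $n=\lceil N^{1/4}\rceil$ and $p=\lceil5(L/\sigma)\sqrt{N/\ln N}\,\rceil$. For $\theta\in\{1,\dots,n\}^p$ put

$$f_\theta(x)=\frac Lp\sum_{j=1}^p\cos\frac{2\pi(jn+\theta_j)x}\sigma .$$

All frequencies are below $N/L$, so $f_\theta\in\mathcal F_N^1(L,1)$. In the norm $\|g\|^2=\sigma^{-1}\int_0^\sigma g^2$, orthogonality gives

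$$\|f_\theta\|^2=\frac{L^2}{2p},\qquad \|f_\theta-f_{\theta'}\|^2=\frac{L^2}{p^2}\,\#\{j:\theta_j\ne\theta_j'\}. \tag{16}$$

The sum of a unimodal density over a lattice of step $\sigma$ is at most $1/\sigma$ plus its maximum. The law of $y_t$ is a mixture of Gaussians of variance $\sigma^2$, so its density modulo $\sigma$ is at most $2/\sigma$. Hence, when $f=f_\theta$,

$$Ef_\theta^2(y_t)\le L^2/p,\qquad t\ge0. \tag{17}$$

**Step 2.** Let $P$ be the law of $(\theta,y_0,\dots,y_N)$ when $\theta$ is uniform and $f=f_\theta$. Let $Q$ be the law under which $\theta$ is uniform and the $y_t$ are $\mathcal N(0,\sigma^2)$, all independent. The chain rule for the Kullback–Leibler divergence, its convexity (for $y_0$) and (17) give

$$\mathrm{KL}(P\|Q)\le\frac{(N+1)L^2}{2p\sigma^2}\le\frac{NL^2}{p\sigma^2}.$$

Let $g(x)$ be the prediction made from the observations $y_0,\dots,y_{N-1},x$, and let $D$ be the event $\|g-f_\theta\|^2\le L^2/(8p)$. By (16), two values of $\theta$ satisfying this inequality for the same $g$ differ in at most $p/2$ places. Hence $Q(D)\le2^pn^{-p/2}\le N^{-p/10}$. Fano's inequality, in the form $P(D)\ln(1/Q(D))\le\mathrm{KL}(P\|Q)+\ln2$, now gives

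$$P(D)\le\frac{10}{25}+o(1)\le\frac12 .$$

**Step 3.** By (17), $P(|f_\theta(y_{N-1})|>\sigma)\le1/4$. So with probability at least $1/4$, $D$ fails and $|f_\theta(y_{N-1})|\le\sigma$. This event depends only on $(\theta,y_0,\dots,y_{N-1})$. On it, the conditional density of $y_N$ on $[0,\sigma]$ is at least $\mathrm e^{-2}/(\sqrt{2\pi}\sigma)\ge1/(20\sigma)$. The average of $R_N$ over $\theta$ is therefore at least

$$\frac14\cdot\frac1{20}\cdot\frac{L^2}{8p}\ge\kappa L\sigma\sqrt{\frac{\ln N}N}.\qquad∎$$
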